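# Slack resets and dual steplengths in line search interior point methods: a failure of global convergence and an exact threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** To avoid the Wächter–Biegler failure, Liu and Sun combined a relaxed Newton equation, a slack reset, and a dual steplength that keeps the complementarity products in $[\beta_1\mu,\beta_2\mu]$. We ask whether the dual step can keep up with the reset, and show that in general it cannot. For every choice of parameters and both of their normal steps, there is a strictly feasible linear program in one variable on which the method stalls at an infeasible, nonstationary point, from an open set of starting points and with a bounded penalty parameter. With the trust region normal step and small $\mu$, the same happens on a Wächter–Biegler example. There, from suitable starting points, every other multiplier update respecting the same bounds needs at least a constant times $\mu^{-1/2}$ iterations. We then damp the normal step so that it overshoots each linearized constraint by at most $\kappa$ times the slack. Assuming bounded iterates and bounded, uniformly positive definite Hessian approximations, the intended convergence property holds for all twice continuously differentiable problems if and only if $\kappa<1-1/\beta_2$.

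**Key words:** nonlinear programming, interior point methods, slack reset, global convergence

## 1. Introduction

We study interior point methods (IPMs) for the problem

$$\min\ f(x)\quad\text{s.t.}\quad c(x)\le0, \tag{1.1}$$

where $f:\Re^n\to\Re$ and $c:\Re^n\to\Re^m$ are twice continuously differentiable. For a fixed $\mu>0$, their inner iteration is applied to

$$\min\ f(x)-\mu\sum_{i=1}^m\ln y_i\quad\text{s.t.}\quad c(x)+y=0. \tag{1.2}$$

Write $z=(x,y)$, $r=c(x)+y$, $g=\nabla f(x)$, $A=\nabla c(x)$, $Y=\mathrm{diag}(y)$ and $\Lambda=\mathrm{diag}(\lambda)$, where $\lambda$ is the multiplier vector. Let $e$ be the vector of ones, and put $Jd=A^\top d_x+d_y$ for $d=(d_x,d_y)$. We omit the iteration index when no confusion can arise.

Wächter and Biegler [11] used problems of the form

$$\min\ x\quad\text{s.t.}\quad -x^2-a\le0,\quad b-x\le0 \tag{1.3}$$

to show that line search IPMs which insist on $Jd=-r$ may never become feasible. The remedy of Liu and Sun [9, Algorithm 4.1] belongs to the following class, where $0<\xi<1$ and $0<\beta_1<1<\beta_2$.

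**Algorithm 1.1** *(A model algorithm with slack reset and dual line search)*

Step 1. Take $x^0$, $y^0>0$ and $\lambda^0$ with $r^0\ge0$ and

$$\beta_1\mu e\le Y\lambda\le\beta_2\mu e. \tag{1.4}$$

Step 2. Choose a positive definite matrix $B_k$ and a *normal step* $\hat d^k$. Compute $d^k$ and $p^k=\lambda^k+d_\lambda^k$ from

$$B_kd_x+Ap=-g,\qquad \Lambda d_y+Yp=\mu e,\qquad Jd=J\hat d^k. \tag{1.5}$$

Step 3. Choose $\alpha_k\in[0,1]$ with $y^k+\alpha_kd_y^k\ge\xi y^k$, and set

$$x^{k+1}=x^k+\alpha_kd_x^k,\qquad y^{k+1}=\max\{y^k+\alpha_kd_y^k,\,-c(x^{k+1})\}. \tag{1.6}$$

Step 4. Choose $\gamma_k\in[0,1]$ and set

$$\lambda^{k+1}=(1-\gamma_k)\lambda^k+\gamma_kp^k. \tag{1.7}$$

The two steplengths must be such that the new point satisfies (1.4). Return to Step 2.

We allow $\alpha_k=0$, so a backtracking loop that never ends counts as a run that stays where it is.

The reset (1.6) is due to Byrd, Gilbert and Nocedal [2] and keeps $r^k\ge0$. The dual steplength enforces (1.4). Liu and Sun regard both devices as essential. However, the direction $d_\lambda$ is computed for the slack $y+\alpha d_y$, and the reset may discard that slack. This raises the question of this paper: *can the dual step keep up with the reset, and how large a reset can it absorb?*

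For bounded, uniformly positive definite $B_k$, our answer has three parts.

(a) The two devices are incompatible in general. For all parameter values and both normal steps treated in [9], the method is trapped on a problem $\min\{Gx: x\ge0,\ x\ge b\}$, from an open set of starting points and whatever steplengths it takes (Theorem 5.1). With the trust region normal step and small $\mu$, it is also trapped on an instance of (1.3) (Corollary 3.4). Thus the convergence property claimed for [9, Algorithm 4.1] does not hold.

(b) Changing the multiplier update does not remove the obstruction entirely. On that instance of (1.3), from suitable starting points, every update satisfying (1.4) spends $\Omega(\mu^{-1/2})$ iterations in an infeasible region. Without the reset, maximal steps leave the region in $O(\ln(1/\mu))$ iterations (Theorem 3.3).

(c) Suppose that the normal step is damped to satisfy $r+J\hat d\ge-\kappa y$ and that $\{x^k\}$ is bounded. Then the intended convergence property holds for all problems exactly when $\kappa<1-1/\beta_2$ (Theorems 4.2, 5.1 and 5.2). No regularity assumption is needed.

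In the failures studied in [1, 3, 10, 11], slacks tend to zero or a Jacobian becomes singular. In ours the slacks stay away from zero, and the directions, multipliers and penalty parameter all stay bounded. In particular, the penalty parameter, which serves as the failure indicator in [9], gives no warning. Leyffer [7] gave an earlier counterexample to a convergence theorem for an IPM, in the different setting of complementarity constraints.

Several other methods share some of the ingredients above. Curtis, Schenk and Wächter [5] use a normal step and a slack reset in a line search method. IPOPT [12] enforces bounds like (1.4) by projection. Hinder and Ye [6] enforce them by a dual steplength, but their nonlinear slack update agrees with the Newton step to first order. We do not question the convergence results of those papers.

Section 2 states the algorithm and gives a numerical example. Section 3 analyzes the obstruction for nonlinear problems. Section 4 proves convergence below the threshold, and Section 5 proves failure at and above it.

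## 2. The algorithm and a numerical example

The following assumption is in force throughout.

**Assumption 2.1** *There are constants $\nu_1\ge\nu_2>0$ such that $\nu_2I\preceq B_k\preceq\nu_1I$ for all $k$.*

Let $\phi(z;\rho)=f(x)-\mu\sum_i\ln y_i+\rho\|r\|$, and define

$$\|d\|_k^2=d_x^\top B_kd_x+d_y^\top Y^{-1}\Lambda d_y,$$

$$q(d)=g^\top d_x-\mu e^\top Y^{-1}d_y+\tfrac12\|d\|_k^2,\qquad \Delta(d)=\|r\|-\|r+Jd\|.$$

The function $q$ is convex, $\Delta$ is concave, and both vanish at $0$. The solution $d^k$ of (1.5) minimizes $q$ subject to $Jd=J\hat d^k$. For fixed $\mu$, (1.4) makes $\|d\|_k$ uniformly equivalent to the scaled length $\|(d_x,Y^{-1}d_y)\|$. In the scaled variables, $J$ is represented by $S=[A^\top\ \ Y]$.

The two normal steps of [9, Section 5], which come from [2] and [8] respectively, are the following.

(I) $\bar d$ minimizes $\|r+Jd\|$ subject to $\|(d_x,Y^{-1}d_y)\|\le\eta$. Among the minimizers we take the one of least scaled length.

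(II) $\bar d$ minimizes $\frac12\|d\|_k^2+\rho_k\|r+Jd\|$.

**Algorithm 2.2**

Step 1. Start as in Algorithm 1.1, with $\rho_0>0$, $\delta\in(0,1)$, $\sigma_0\in(0,\frac12)$ and $\kappa\in(0,\infty]$.

Step 2. Compute $\bar d^k$ by (I) or (II). Let $s_k$ be the largest $s\in(0,1]$ such that

$$r^k+sJ\bar d^k\ge-\kappa y^k. \tag{2.1}$$

Set $\hat d^k=s_k\bar d^k$ and solve (1.5).

Step 3. If $q(d^k)\le\rho_k\Delta(d^k)$, set $\rho_{k+1}=\rho_k$. Otherwise set $\rho_{k+1}=\max\{2\rho_k,\ q(d^k)/\Delta(d^k)\}$. Put

$$\pi_k=q(d^k)-\tfrac12\|d^k\|_k^2-\rho_{k+1}\Delta(d^k)\le-\tfrac12\|d^k\|_k^2. \tag{2.2}$$

Step 4. Let $\hat\alpha_k$ be the largest $\alpha\le1$ with $y^k+\alpha d_y^k\ge\xi y^k$. Take the least integer $l\ge0$ such that $\alpha_k=\delta^l\hat\alpha_k$ satisfies

$$\phi(z^k+\alpha_kd^k;\rho_{k+1})-\phi(z^k;\rho_{k+1})\le\sigma_0\alpha_k\pi_k \tag{2.3}$$

and the point (1.6)–(1.7) satisfies (1.4) for some $\gamma_k\in[0,1]$. Update with the largest such $\gamma_k$, and go to Step 2.

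**Remark 1.** For $\kappa=\infty$ we have $s_k=1$, and this is [9, Algorithm 4.1], except that the line search tests are made together rather than in succession. The difference does not affect our negative results, which hold for all steplengths allowed by Algorithm 1.1.

**Remark 2.** Steps 2 and 3 are well defined. We have $s_k>0$ because $r^k\ge0$ and $y^k>0$. If $r^k=0$, then $\bar d^k=0$ and $q(d^k)\le0$. If $r^k\ne0$, comparison with the step $(0,-tr^k)$ for small $t>0$ gives $\Delta(\bar d^k)>0$, and $\Delta(d^k)\ge s_k\Delta(\bar d^k)$.

The next lemma controls the penalty parameter in all later sections.

**Lemma 2.3** *If $\rho_{k+1}>\rho_k$, then*

$$\|\bar d^k\|_k\le C\quad\text{and}\quad\rho_{k+1}\Delta(\bar d^k)\le C\|\bar d^k\|_k, \tag{2.4}$$

*where $C$ depends only on $m,\mu,\beta_1,\beta_2,\nu_1,\nu_2,\eta$ and an upper bound for $\|g^k\|$.*

*Proof.* We have $0<q(d^k)\le q(\hat d^k)\le s_kq(\bar d^k)$ and $\Delta(d^k)\ge s_k\Delta(\bar d^k)$. Hence

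$$\rho_k<q(\bar d^k)/\Delta(\bar d^k),\qquad \rho_{k+1}\le2q(\bar d^k)/\Delta(\bar d^k).$$

Moreover, $q(d)\le C_0\|d\|_k+\frac12\|d\|_k^2$ with $C_0^2=\|g\|^2/\nu_2+m\mu/\beta_1$. It therefore suffices to bound $\|\bar d^k\|_k$. For (I) this is immediate. For (II), compare $\bar d^k$ with $t\bar d^k$, use the concavity of $\Delta$, and let $t\uparrow1$. This gives $\|\bar d^k\|_k^2\le\rho_k\Delta(\bar d^k)<q(\bar d^k)$, so $\|\bar d^k\|_k<2C_0$. ∎

As an example, take

$$\min\ x\quad\text{s.t.}\quad -x\le0,\quad 3-x\le0, \tag{2.5}$$

with $\mu=0.01$, $\beta_1=0.01$, $\beta_2=10$ and $B_0=1$, as in the experiment of [9]. Use (I) with $\eta=1$ and $\kappa=\infty$. Start from $x=0.2$, $y=(0.2,1)$ and $\lambda=(0.5,0.01)$, so that $r=(0,3.8)$.

**Table 1.** The first directions for problem (2.5), to three decimals

| $\hat d_x$ | $\hat d_y$ | $J\hat d$ | $d_x$ | $d_y$ | $d_\lambda$ |
|---|---|---|---|---|---|
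| 0.601 | (0.008, −0.798) | (−0.593, −1.399) | 0.159 | (−0.434, −1.241) | (0.636, 0.012) |

The Newton system predicts that $y_1$ falls, and so it raises $\lambda_1$. But $x$ increases, and the reset raises $y_1$ too. Since $y_1\lambda_1=\beta_2\mu$ at the start, no $\alpha>0$ is admissible.

The example contradicts [9, Lemma 4.3]. The proof of that lemma needs the negative part of $(J\hat d)_i$ to be small when $r_i$ is small, whereas its hypotheses bound this quantity only by a multiple of $\|r\|$. The next sections show that the failure does not require a start on the boundary of (1.4).

## 3. Behavior of Algorithm 1.1 near a wall

In the example, the objective presses $x$ against the first constraint while the normal step pulls it away. We now give this situation a name. Below, $a_1=\nabla c_1(x)$, and $d_1$ is the first component of $d_y$.

**Definition 3.1** *Let $c_1$ be concave. A point $\bar z$ with $c_1(\bar x)=\bar y_1=0$ and $\bar y_j>0$ for $j\ne1$ is a **wall** if there are a ball $U$ about $\bar z$ and constants $\theta,\eta>0$, independent of $\mu$, such that $z^k\in U$ implies*

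$$a_1^\top B_k^{-1}g\le-\theta,\qquad (J\hat d^k)_1\le-\theta,\qquad \|(\hat d_x^k,Y^{-1}\hat d_y^k)\|\le\eta. \tag{3.1}$$

The definition does not require the normal step to solve a subproblem exactly. We take $U$ so small that $y_j$ is bounded away from zero on $U$ for $j\neq1$. In this section, constants do not depend on $\mu$ or, unless stated, on $z^0$. The constant $C$ may change from line to line.

**Lemma 3.2** *Let $\bar z$ be a wall. There are positive constants $C,K_0,K_1,K_2$ with the following property. If $\mu$ is small, $z^k\in U$ and (1.4) holds, then*

$$\|d^k\|\le C,\qquad |d_1|\le Cy_1(1+y_1/\mu), \tag{3.2}$$

*and*

*(i) if $y_1\le K_1\sqrt\mu$, then $1/C\le p_1\le C$ and $a_1^\top d_x\le-\theta/2$;*

*(ii) if $y_1\ge K_0\mu$, then $d_1\le-y_1^2/(C(\mu+y_1^2))$;*

*(iii) if $y_1\ge K_2\sqrt\mu$, then $a_1^\top d_x\ge\theta/4$.*

*Proof.* For $\mu\le1$,

$$g^\top d_x+\tfrac12\nu_2\|d_x\|^2-\frac{m\mu}{2\beta_1}\le q(d^k)\le q(\hat d^k)\le C.$$

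Thus $d_x$ is bounded, and so is $d_y=J\hat d-A^\top d_x$. For $j\ne1$ it follows that $p_j=(\mu-\lambda_j(d_y)_j)/y_j=O(\mu)$. Put

$$D=a_1^\top B_k^{-1}a_1,\quad E=-a_1^\top B_k^{-1}\Big(g+\sum_{j\ne1}p_j\nabla c_j\Big),\quad h=-(J\hat d)_1,\quad Q=\frac{E+h}{D}.$$

By (3.1), for small $\mu$ all four numbers lie in $[1/C,C]$, with $E\ge\theta/2$ and $h\ge\theta$. The first and third equations of (1.5) give

$$a_1^\top d_x=E-Dp_1=-h-d_1,\qquad p_1=Q+d_1/D. \tag{3.3}$$

The second equation then gives

$$d_1=\frac{D(\mu-Qy_1)}{D\lambda_1+y_1}. \tag{3.4}$$

Since $\beta_1\mu\le y_1\lambda_1\le\beta_2\mu$, formula (3.4) yields (3.2). It also yields (ii), once $K_0Q\ge2$.

If $y_1\le K_1\sqrt\mu$, then $|d_1|\le C(K_1+K_1^2)$, and (i) follows from (3.3) for small $K_1$. If $y_1\ge K_2\sqrt\mu$, then $p_1=(\mu-\lambda_1d_1)/y_1\le1/K_2+C/K_2^2$, and (iii) follows from (3.3) for large $K_2$. ∎

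We can now compare three kinds of method at the same wall.

**Theorem 3.3** *Let $\bar z$ be a wall and let $U$ be sufficiently small. There are $\epsilon,C>0$ such that the following statements hold for each $z^0$ with $\|z^0-\bar z\|<\epsilon$ and all $\mu$ below a positive bound depending on $z^0$.*

*(1) If $0<y_1^0<\epsilon c_1(x^0)$, then every run of Algorithm 1.1 stays in $U$ and has $\sum\alpha_k<\infty$. The sequence $\{z^k\}$ converges, and the slacks are bounded away from zero.*

*(2) Replace (1.7) by an arbitrary choice of $\lambda^{k+1}$ satisfying (1.4). If $y_1^0=-c_1(x^0)>0$, then every run has $z^k\in U$ for all $k\le\epsilon/\sqrt\mu$.*

*(3) In the method of (2), omit the reset and take $\alpha_k=\hat\alpha_k$. Then every run leaves $U$ within $C\ln(1/\mu)$ iterations.*

*Proof.* In (1) and (2), the inequality $r^k\ge0$ and (3.2) give

$$\|z^{k+1}-z^k\|\le C\alpha_k\quad\text{whenever } z^k\in U. \tag{3.5}$$

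For (1), let $\zeta=c_1(x^0)$, so $0<\zeta\le C\epsilon$, and let $K=\max\{K_0,1/(\epsilon\zeta)\}$. Consider first the initial iterations, during which $y_1^k>K\mu$. Assume inductively that the run is still in $U$ and that $y_1$ has not been reset. Write $y=y_1^k$ and $y'=y+\alpha_kd_1$. Lemma 3.2(ii) gives $\xi y\le y'\le y$ and

$$\alpha_k\le C(y-y')\Big(1+\frac{\mu}{y^2}\Big)\le C\Big(y-y'+\frac\mu{y'}-\frac\mu y\Big).$$

Summation gives $\sum_{j\le k}\alpha_j\le C(y_1^0+1/(\xi K))\le C\epsilon\zeta$. For small $\epsilon$, (3.5) now shows that $z^{k+1}\in U$ and $\zeta/2\le c_1(x^{k+1})\le2\zeta$. In particular $y_1$ is not reset, which completes the induction. If this phase never ends, (1) is proved.

Otherwise, let $k_0$ be the first index with $y_1^{k_0}\le K\mu$. Put $\underline\lambda=\min\{\beta_1/K,1/C\}$, with $C$ from Lemma 3.2(i), and take $\mu$ so small that $\beta_2\mu/\underline\lambda\le\min\{K_1\sqrt\mu,\zeta\}$. We claim that $z^k\in U$ and $\lambda_1^k\ge\underline\lambda$ for all $k\ge k_0$.

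The claim holds at $k_0$. Suppose that it holds up to $k$. Then Lemma 3.2(i) applies at these iterations, and (1.7) gives $\lambda_1^{k+1}\ge\underline\lambda$. By (1.6) and (1.4),

$$c_1(x^{k+1})\ge-y_1^{k+1}\ge-\beta_2\mu/\underline\lambda\ge-\zeta.$$

On the other hand, concavity gives $c_1(x^{j+1})\le c_1(x^j)-\theta\alpha_j/2$ for $k_0\le j\le k$. Hence $\sum_{j=k_0}^k\alpha_j\le6\zeta/\theta$, and $z^{k+1}\in U$ by (3.5). This proves the claim, the summability of the steplengths, and the convergence of $\{z^k\}$. Finally, $\lambda_1^k\le\max\{\lambda_1^{k_0},C\}$, so $y_1^k$ is bounded away from zero.

For (2), suppose that $z^k\in U$ and $r_1^k=0$. By concavity and $(Jd)_1<0$, the first slack is set to $-c_1(x^{k+1})$. Thus $r_1^{k+1}=0$ and

$$0\le y_1^{k+1}-y_1^k+\alpha_ka_1^\top d_x\le C\alpha_k^2. \tag{3.6}$$

By Lemma 3.2(i), $y_1$ cannot decrease when $y_1\le K_1\sqrt\mu$. It always satisfies $y_1^{k+1}\ge\xi y_1^k$, and $y_1^0\ge K_1\sqrt\mu$ for small $\mu$. So $y_1^k\ge\xi K_1\sqrt\mu$ as long as the run stays in $U$. Lemma 3.2(ii) now gives $d_1\le-1/C$, and Step 3 of Algorithm 1.1 forces $\alpha_k\le Cy_1^k$.

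If $y_1^k<K_2\sqrt\mu$, then $\alpha_k\le C\sqrt\mu$. Otherwise (3.6), Lemma 3.2(iii) and the smallness of $U$ give $y_1^{k+1}\le y_1^k-\theta\alpha_k/8$. In both cases

$$\theta\alpha_k/8\le y_1^k-y_1^{k+1}+C\sqrt\mu.$$

Summing and using (3.5), we obtain $\|z^k-z^0\|\le C(y_1^0+k\sqrt\mu)$ up to and including the first exit from $U$. This proves (2) for small $\epsilon$.

For (3), concavity gives $r_1^{k+1}\le r_1^k-\theta\alpha_k$. So the sum of the steplengths is bounded by a constant while the run stays in $U$.

By (3.2) and Lemma 3.2(ii), there is a constant $K_3\ge K_0$ such that the inequality $y_1\le K_3\mu$ persists once it holds, and it implies $\hat\alpha_k\ge1/C$. Until it holds, $y_1$ decreases, and each iteration either has $\hat\alpha_k\ge1/C$ or multiplies $y_1$ by $\xi$. Hence there are $O(1)$ iterations with $\hat\alpha_k\ge1/C$ and $O(\ln(1/\mu))$ others. ∎

Walls arise under simple geometric conditions.

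**Corollary 3.4** *Let $m=2$, let $c_1$ be concave, and use (I) with $\kappa=\infty$. Suppose that*

- *$c_1(\bar x)=0<c_2(\bar x)$ and $\nabla c_1(\bar x)^\top\nabla c_2(\bar x)>0$;*
- *$\nabla f(\bar x)$ is a negative multiple of $\nabla c_1(\bar x)$;*
- *at $\bar z=(\bar x,0,\bar y_2)$, where $\bar y_2>0$, the equation $r+Sw=0$ has no solution with $\|w\|\le\eta$.*

*Then $\bar z$ is a wall. For small $U$, the runs in Theorem 3.3(1) converge to infeasible points that are not stationary for $\|c(x)_+\|^2$, and Step 3 of Algorithm 2.2 keeps $\{\rho_k\}$ bounded.*

*The hypotheses hold for problem (1.3) with $a=-1$, $b=2$, $\bar x=1$ and any $\bar y_2>0$ such that $(\eta-1)\bar y_2<1$.*

*Proof.* The first inequality in (3.1) holds near $\bar x$ by Assumption 2.1. The vector $J\bar d$ is the projection of $-r$ onto the image under $S$ of a ball, so it depends continuously on $z$. It is thus enough to show that $R=r+J\bar d$ has $R_1<0$ at $\bar z$.

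At $\bar z$, the matrix $S$ has full row rank and $R\ne0$. The optimality condition for (I) therefore gives $(\omega I+SS^\top)R=\omega r$ for some $\omega>0$. Since $r_1=0<r_2$ and the off-diagonal entry of $SS^\top$ is positive, Cramer's rule gives $R_1<0$.

Near $\bar x$ we have $c_2>0$ and $Ac_+\ne0$. Since $S^\top r\ne0$ at $\bar z$, the quantity $\Delta(\bar d)$ is bounded away from zero near $\bar z$, and Lemma 2.3 bounds $\rho_k$.

For the stated instance of (1.3), the equation $r+Sw=0$ forces $d_x=0$. Its shortest solution has length $(1+\bar y_2)/\bar y_2>\eta$. ∎

## 4. A damped version with restored convergence properties

We now show how large a reset the dual step can absorb.

**Lemma 4.1** *Let $\kappa<1-1/\beta_2$. Suppose that $r\ge0$, that (1.4) holds, and that $r+J\hat d\ge-\kappa y$. Then there is $\tilde\alpha>0$ such that the update (1.6)–(1.7) with $\gamma=\alpha$ satisfies (1.4) for all $\alpha\in[0,\tilde\alpha]$. The number $\tilde\alpha$ can be chosen uniformly when $x$, $d$ and $Y^{-1}$ are bounded.*

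*Proof.* Let $u=Y^{-1}d_y$ and $v_i=y_i\lambda_i$. Taylor's formula gives

$$-c_i(x+\alpha d_x)=y_i(1+\alpha u_i)-(1-\alpha)r_i-\alpha(r+Jd)_i+O(\alpha^2).$$

Hence the new slack is $y_i(1+\alpha u_i+\alpha\kappa_i+O(\alpha^2))$ for some $\kappa_i\in[0,\kappa]$. By (1.5), the new multiplier is $\lambda_i(1+\alpha(\mu/v_i-1-u_i))$. Their product is

$$v_i^+=(1-\alpha(1-\kappa_i))v_i+\alpha\mu+O(\alpha^2).$$

Therefore

$$\beta_1\mu+\alpha(1-\beta_1)\mu-C\alpha^2\le v_i^+\le\beta_2\mu-\alpha\big((1-\kappa)\beta_2-1\big)\mu+C\alpha^2.$$

The result follows because $1-\beta_1>0$ and $(1-\kappa)\beta_2-1>0$. ∎

With this lemma, parts (1) and (2) of the next theorem follow the scheme of [2, 9]. We give the proof in full because the normal step is now damped.

In [9], a feasible point is called a Fritz John point when its active gradients are linearly dependent. Part (3) obtains nonnegative coefficients, as the usual definition requires. Conclusions of that strength are known for other IPMs, for example [4].

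**Theorem 4.2** *Let $\kappa<1-1/\beta_2$. Then Step 4 of Algorithm 2.2 always terminates. If $\{x^k\}$ is bounded, then so is $\{y^k\}$, and the following statements hold.*

*(1) If $\{\rho_k\}$ is bounded, then $r^k\to0$ and every limit point of $\{z^k\}$ is a KKT point of (1.2).*

*(2) If $\rho_k\to\infty$, let $z^*$ be any limit point of the iterates at which $\rho_k$ is increased. Then either $x^*$ is infeasible and $A(x^*)c(x^*)_+=0$, or $x^*$ is feasible and its active gradients are linearly dependent.*

*(3) Statements (1) and (2) remain true if $s_k$ is replaced by $\min\{s_k,\rho_0/\rho_k\}$. In the feasible case of (2), there is then a vector $w\ge0$, $w\ne0$, supported on the active constraints, with $A(x^*)w=0$.*

*Proof.* For $\alpha\le\hat\alpha_k$, Taylor's formula and the concavity of $\Delta$ give

$$\phi(z^k+\alpha d^k;\rho_{k+1})-\phi(z^k;\rho_{k+1})\le\alpha\pi_k+C\alpha^2\|d^k\|_k^2, \tag{4.1}$$

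where $C$ is uniform when $x^k$, $d^k$ and $\rho_{k+1}$ are bounded. By (2.2) and Lemma 4.1, all small $\alpha$ pass both tests in Step 4. The reset does not increase $\phi$.

Let $\Psi_j=f(x^j)-\mu\sum_i\ln y_i^j$ and $M_k=\max_{j\le k}(-\Psi_j)$. For $j\le k$, the numbers $(\Psi_j+M_k)/\rho_j+\|r^j\|$ are nonincreasing in $j$. Hence $\|r^j\|\le\|r^0\|+(\Psi_0+M_k)/\rho_0$. It follows that $N_k=\max_{j\le k}\|y^j\|$ satisfies $N_k\le C+(m\mu/\rho_0)\ln N_k$, so $\{y^k\}$ is bounded.

In case (1), $\rho_k$ is eventually constant and $\phi$ is eventually nonincreasing. Thus the slacks are bounded away from zero. The steps $\bar d^k$ are bounded, for (II) because $\frac12\|\bar d^k\|_k^2\le\rho_k\|r^k\|$. Consequently $s_k$ is bounded away from zero, and $q(d^k)\le q(\hat d^k)$ shows that $d^k$ is bounded.

By (4.1) and Lemma 4.1, $\alpha_k$ is bounded away from zero. Then (2.2) and (2.3) imply $d^k\to0$, and so $\Delta(\bar d^k)\le\Delta(d^k)/s_k\to0$. Comparison with $(0,-tr^k)$, for a small fixed $t>0$, shows that $\Delta(\bar d^k)\ge t\|r^k\|/2$ for both normal steps. Hence $r^k\to0$. Finally, (1.5) gives $Y_kp^k\to\mu e$ and $g^k+A_kp^k\to0$. This proves (1).

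In case (2), pass to a subsequence of iterations that increase $\rho_k$ and converge to $z^*$. By Lemma 2.3, $\Delta(\bar d^k)\to0$ along it.

Suppose that $S^\top r\ne0$ at $z^*$. Then the scaled step $-tS^\top r$, for a small fixed $t$, has $\Delta\ge\epsilon_0>0$ for large $k$. This gives $\Delta(\bar d^k)\ge\epsilon_0$ for (I) and $\Delta(\bar d^k)\ge\epsilon_0-C/\rho_k$ for (II), a contradiction. Thus $A(x^*)r^*=0$ and $Y^*r^*=0$. Since $r^*\ge0$ and $y^*\ge0$, we have $r^*=c(x^*)_+$. This settles the case $r^*\ne0$.

Let $r^*=0$, and suppose that $S$ has full row rank at $z^*$. The scaled step $-S^\top(SS^\top)^{-1}r^k$ has length $O(\|r^k\|)$ and solves $Jd=-r^k$. For (I) it equals $\bar d^k$ when $k$ is large. For (II), comparison with it gives

$$\tfrac12\|\bar d^k\|_k^2+\rho_k\|r^k+J\bar d^k\|=O(\|r^k\|^2).$$

In both cases $\|\bar d^k\|_k=O(\|r^k\|)$ and $\Delta(\bar d^k)\ge\|r^k\|/2>0$ for large $k$. Then (2.4) bounds $\rho_{k+1}$, a contradiction. So $S$ is rank deficient at $z^*$, which means that the active gradients are linearly dependent. In particular, some $y_i^*$ is zero.

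For (3), a smaller $s_k$ still satisfies (2.1), and it is still bounded away from zero when $\rho_k$ is bounded. Lemma 2.3 and the arguments above are therefore unchanged. Along the subsequence in (2), we now have $\|\hat d^k\|_k\to0$. Since $d^k$ minimizes $q$ on an affine space containing $\hat d^k$, and $q(d^k)>0$,

$$\tfrac12\|d^k-\hat d^k\|_k^2=q(\hat d^k)-q(d^k)\le q(\hat d^k)\to0.$$

Thus $\|d^k\|_k\to0$, and (1.5) gives $Y_kp^k\to\mu e$ and $g^k+A_kp^k\to0$. Hence $p^k>0$ for large $k$. In the feasible case $\|p^k\|\to\infty$, because some $y_i^k\to0$. Any limit point $w$ of $p^k/\|p^k\|$ has the required properties. ∎

If $c$ is convex and has a Slater point, both alternatives for $\rho_k\to\infty$ in part (3) are impossible. Every bounded run of that version then falls under part (1), however degenerate the constraints are.

## 5. Sharpness of the threshold for the two types of normal step

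Consider the linear program

$$\min\ Gx\quad\text{s.t.}\quad -x\le0,\quad b-x\le0, \tag{5.1}$$

with $G,b>0$. It is strictly feasible, and its solution $x=b$ is nondegenerate.

**Theorem 5.1** *Fix $\mu$, $\nu_1$, $\nu_2$ and all parameters of Algorithm 2.2, with $1-1/\beta_2<\kappa\le\infty$. There are $G>2\beta_2\mu$, $b\ge3$ and $\epsilon,\epsilon_1>0$ with the following property. Take any starting point satisfying (1.4) and*

$$-\epsilon_1<x^0<0,\qquad 1<y_2^0<2,\qquad |\lambda_1^0/G-1|<\epsilon. \tag{5.2}$$

*Apply Steps 2 and 3 of Algorithm 2.2 to (5.1), with either normal step and any steplengths allowed by Algorithm 1.1. Then $\{x^k\}$ is nondecreasing and*

$$x^k\le2\beta_2\mu/G<1\quad\text{for all }k.$$

*Its limit is infeasible and is not stationary for $\|c(x)_+\|^2$. The penalty parameter is bounded, and the slacks are bounded above and away from zero.*

The set (5.2) contains exactly centered points, with $Y_0\lambda^0=\mu e$.

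*Proof.* Choose $\epsilon\in(0,\frac12)$ so that

$$\kappa':=\frac{1+\epsilon}{1-\epsilon}-\frac1{\beta_2}<\kappa.$$

We shall choose $\epsilon_1\le1$ small, then $G$ large, and finally $b$ large. We prove by induction that

$$|\lambda_1/G-1|\le\epsilon,\qquad \tfrac12\le y_2\le3,\qquad x\ge x^0,\qquad\rho\le\bar\rho, \tag{5.3}$$

where $\bar\rho$ depends on $G$ but not on $b$. Together with (1.4) and $r_1\ge0$, the first inequality gives

$$x\le y_1\le2\beta_2\mu/G<1. \tag{5.4}$$

*The penalty parameter.* By (5.4), $\|r\|\ge2$. For $0<t\le1$,

$$\|r\|^2-\|r-te\|^2=2t(r_1+r_2)-2t^2\ge t\|r\|.$$

So the step $d_x=t$, $d_y=0$ has $\Delta\ge t/2$. Take $t=\min\{1,\eta\}$ for (I) and $t=\min\{1,\rho_0/(2\nu_1)\}$ for (II). Comparison with this step gives $\Delta(\bar d)\ge t/4$. Lemma 2.3 now provides a bound $\bar\rho$ that is independent of $b$.

*The normal step.* Put $R=r+J\bar d$. For (II), optimality means that

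$$B_k\bar d_x=w_1+w_2,\qquad (\bar d_y)_i=-y_iw_i/\lambda_i,$$

where $\|w\|\le\rho$, and $w=\rho R/\|R\|$ if $R\ne0$. Thus for both normal steps, $\bar d$ is bounded independently of $b$. Hence $R_2\to\infty$ and $R/\|R\|\to(0,1)$ as $b\to\infty$, uniformly under (5.3). For (I), the scaled step is then $-\eta S^\top R/\|S^\top R\|$. We obtain

$$\bar d=\frac{\eta}{\sqrt{1+y_2^2}}\,(1,0,-y_2^2)+o(1)\ \text{ for (I)},\qquad \bar d=\rho\Big(\frac1{B_k},0,-\frac{y_2}{\lambda_2}\Big)+o(1)\ \text{ for (II)}. \tag{5.5}$$

Write $\bar h=-J\bar d$ and $h=s_k\bar h$. By (5.5), there is a constant $C$ independent of $G$ such that, once $b$ is large enough in terms of $G$,

$$\bar h_1\ge\frac1C,\quad 0<\bar h_2\le C\bar h_1,\quad R_2>0,\quad |(\hat d_y)_1|\le1,\quad \Big|B_k\hat d_x+\frac{\lambda_2}{y_2}(\hat d_y)_2\Big|\le C. \tag{5.6}$$

*The multiplier.* The three components of $d-\hat d$ are equal, because $J(d-\hat d)=0$. Let $d_1=(d_y)_1$. From (1.5) and (5.6),

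$$p_1=G-\frac\mu{y_2}+B_kd_x+\frac{\lambda_2}{y_2}(d_y)_2=G+O(1+|d_1|).$$

Also $|d_1|=|\mu-y_1p_1|/\lambda_1=O(G^{-1}+G^{-2}|p_1|)$. Hence $p_1=G+O(1)$, and $|p_1/G-1|\le\epsilon$ for large $G$. By (1.7), the first inequality of (5.3) holds at the next iterate, and therefore so does (5.4). Moreover,

$$\frac{d_1}{y_1}=\frac\mu{y_1\lambda_1}-\frac{p_1}{\lambda_1}\ge-\kappa'.$$

*The primal step.* We now have $d_x=h_1+d_1\ge h_1-\kappa'y_1$. If $s_k=1$, then (5.4) and (5.6) give $d_x\ge h_1/2$ for large $G$. If $s_k<1$, the first component of (2.1) is tight, since $R_2>0$. Then $h_1=r_1+\kappa y_1\ge\kappa y_1$, and $d_x\ge(1-\kappa'/\kappa)h_1$.

In both cases $d_x>0$ and $|(d_y)_2|=|d_x-h_2|\le C'd_x$, with $C'$ independent of $G$ and $b$. The second slack is never reset, because $x^{k+1}<b$. Consequently

$$|y_2^{k+1}-y_2^0|\le C'(x^{k+1}-x^0)\le C'(\epsilon_1+2\beta_2\mu/G)\le\tfrac12$$

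for small $\epsilon_1$ and large $G$. This completes the induction.

The limit of $\{x^k\}$ is less than $1$. There the second constraint is violated, and the derivative of $\|c(x)_+\|^2$ is at most $-2(b-1)$. ∎

At the threshold itself, curvature of a constraint is enough to stop the method.

**Theorem 5.2** *Let $\kappa=1-1/\beta_2$, with all other parameters arbitrary. For either normal step, there are a problem in two variables with quadratic data, a starting point and a matrix $B_0$ for which no $\alpha_0>0$ is admissible in Algorithm 2.2.*

*Proof.* Consider

$$\min\ Gx+\tfrac12(t-1)^2\quad\text{s.t.}\quad -x-t^2\le0,\quad b-x\le0.$$

Start from $t=0$, $x=y_1>0$, $y_2=1$ and $\lambda=(\beta_2\mu/y_1,\mu)$, with $B_0=\nu_1I$. The variable $t$ decouples from the first step computation: $\bar d_t=0$ and $d_t=1/\nu_1$. The other components are as for (5.1).

Choose $y_1$ small and then $b$ large. By (5.5), $\bar h_1>\kappa y_1$ and $R_2>0$, so $h_1=\kappa y_1$. The normal step does not depend on $G$, and $d_x$ is a nonconstant affine function of $G$. Choose $G$ so that $d_x=0$. Then $(d_y)_1=-\kappa y_1$, and

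$$y_1(d_\lambda)_1=\mu-\beta_2\mu+\kappa\beta_2\mu=0.$$

Thus $\lambda_1$ cannot change. The reset raises $y_1$ to $y_1+\alpha^2d_t^2$, so (1.4) fails for every $\alpha>0$. ∎

In conclusion, a dual line search can follow the slack reset as long as the reset adds less to a complementarity product than the centering term removes at the upper bound $\beta_2\mu$. This balance gives the threshold $1-1/\beta_2$, and the undamped normal steps exceed it even on linear programs. Damping below the threshold restores global convergence. We make no claim that it is an efficient way to pass a wall.
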